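# Local superlinear convergence of Sylvester sweeps for every cyclic ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sylvester sweeps refine the invariant subspaces of a matrix that is close to an upper block triangular matrix whose $r\ge3$ diagonal blocks have disjoint spectra. They are known to converge quadratically for special orderings. We prove that every cyclic ordering converges locally with R-order at least $4^{1/(r-1)}$, and we find the exact worst-case order. We also characterize the orderings of R-order two. Every other ordering has R-order at most $1.7549$ for almost every nearby starting matrix. The results hold for unipotent and for orthogonal transformations.

*Keywords:* Non-symmetric eigenvalue problem; Invariant subspace; Sylvester equations; Jacobi-like methods; Cyclic orderings; R-order of convergence

## 1. Orderings in the refinement of invariant subspaces

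A nearly upper block triangular matrix carries estimates of a chain of invariant subspaces. Hüper and Van Dooren [5] proposed to refine these estimates by Jacobi-like sweeps, in which each block below the diagonal is reduced in turn by solving a small Sylvester equation. For $r$ diagonal blocks with disjoint spectra they proved local quadratic convergence, provided that each row is traversed from left to right and each column from bottom to top [5, Theorems 3.2 and 4.2, Corollary 3.1]. We call these the *tableau orderings*. Mehl [6] proved local quadratic convergence of the non-symmetric Jacobi method for such "northeast directed" sweeps, and reported only linear convergence for certain other orderings.

In this paper we keep the spectral assumption, take $r\ge3$, and remove the restriction on the ordering. All results are local and hold for arbitrary block sizes.

- Every ordering converges with R-order at least $\lambda_r\ge4^{1/(r-1)}$, where $\lambda_r^{-\lfloor (r-1)/2\rfloor}+\lambda_r^{-\lceil (r-1)/2\rceil}=1$ (Theorem 3.2). For a reversed tableau ordering, the R-order equals $\lambda_r$ for almost every starting matrix.
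- For a class of orderings that we call flat, we give a formula for the R-order of almost every run (Corollary 4.1). This class contains the usual row-wise and column-wise orderings.
- We determine all orderings of R-order two. Any other ordering has R-order at most $1.7548\ldots$ for almost every starting matrix, and this constant is attained for $r=4$ (Theorem 4.2).

We first estimate a single unipotent transformation. Section 3 derives lower bounds for the order and Section 4 derives upper bounds. We then carry both over to orthogonal transformations, including the non-symmetric Jacobi method, and close with computational consequences.

## 2. Elementary unipotent transformations

Partition $(n\times n)$-matrices into blocks $X_{ij}$ of size $n_i\times n_j$, where $n_1+\dots+n_r=n$ and $r\ge3$. Sections 2 and 3 apply to real and complex matrices alike. Put

$$\mathcal I:=\{(i,j)\mid 1\le j<i\le r\},\qquad \operatorname{off}(X):=\max_{u\in\mathcal I}\|X_u\|,$$

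with the Frobenius norm. We often write $ij$ for $(i,j)$, and $o:=(r,1)$ denotes the corner position. The matrix $A$ is always subject to the following condition.

**Assumption 2.1.** $A$ is upper block triangular, and $A_{11},\dots,A_{rr}$ have pairwise disjoint spectra.

Let $X$ be close to $A$ and let $u=ij\in\mathcal I$. The Sylvester equation

$$X_{ii}\,p-p\,X_{jj}=X_{ij}\tag{1}$$

has a unique solution. It is analytic in $X$ and satisfies $p=O(\|X_{ij}\|)$. Let $L$ be the identity matrix with $p$ inserted as block $ij$. The *step with pivot $u$* is $X'=s_u(X):=LXL^{-1}$. It changes only row $i$ and column $j$:

$$X'_{ik}=X_{ik}+pX_{jk}\ \ (k\ne j),\qquad X'_{kj}=X_{kj}-X_{ki}\,p\ \ (k\ne i),\qquad X'_{ij}=-pX_{ji}\,p.\tag{2}$$

Draw *arrows* $(i,j)\to(i,j+1)$ and $(i,j)\to(i-1,j)$ whenever both ends lie in $\mathcal I$. A *path* is a walk along arrows, and $w\preceq v$ means that a possibly empty path leads from $w$ to $v$. A family $(\omega_v)_{v\in\mathcal I}$ of positive numbers is a *profile* if

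$$\omega_v\le\omega_w\quad(w\to v),\qquad \omega_{ik}\le\omega_{ij}+\omega_{jk}\quad(k<j<i).\tag{3}$$

**Lemma 2.1.** *Let $\omega$ be a profile and $0<\varepsilon\le1$. Let $X$ be close to $A$, with $X_v=O(\varepsilon^{\omega_v})$ for all $v\in\mathcal I$. Then $X'=s_u(X)$ satisfies*

$$X'_u=O(\varepsilon^{2\omega_u}),\qquad X'_v=O(\varepsilon^{\omega_v})\quad(v\in\mathcal I),\qquad X'-X=O(\|X_u\|),$$

*with constants that are uniform in a neighborhood of $A$.*

**Proof.** Let $u=ij$, so that $p=O(\varepsilon^{\omega_{ij}})$. The first and last estimates are read off from (2). If $j<k<i$, then $pX_{jk}=O(\varepsilon^{\omega_{ij}})$, and $\omega_{ij}\ge\omega_{ik}$ because $ij\preceq ik$. If $k<j$, then $pX_{jk}=O(\varepsilon^{\omega_{ij}+\omega_{jk}})$, and the second part of (3) applies. In column $j$, the cases $j<k<i$ and $k>i$ are treated in the same two ways. □

## 3. Sweeps in arbitrary order, main ideas

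By (2), a step passes its pivot error upwards and to the right without making it smaller. This pattern underlies the analysis in [5,6]: a tableau ordering follows the error and removes its first-order part in one sweep. The same orderings govern the triangular solve in the Newton-like method of [2]. The method studied in [1] converges quadratically for every cyclic ordering, but near diagonal matrices, where this first-order transport is absent.

For a general ordering, an error may land on a block that has already been treated, and it then survives into the next sweep. It can return towards the corner, however, only as a product of two errors. The order of convergence results from the balance between these two effects. We capture it by giving each block its own exponent. Exponent vectors are a classical tool for the R-order of coupled sequences [9], and our task is to construct them from the ordering.

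### 3.1. The algorithm and its delays

An *ordering* is a bijection $\beta:\mathcal I\to\{1,\dots,N\}$, where $N=\binom r2$.

**Algorithm 3.1** (Cyclic Sylvester sweeps [5]). Let $X^{(0)}$ be close to $A$. For $t=0,1,\dots$ perform *sweep $t$*:

- Starting from $X^{(t)}$, apply the steps $s_u$, $u\in\mathcal I$, in the order of increasing $\beta(u)$.
- Call the result $X^{(t+1)}=s(X^{(t)})$.

The *R-order* (cf. [7]) of a run with $\operatorname{off}(X^{(t)})\to0$ is

$$\liminf_{t\to\infty}\bigl(-\log\operatorname{off}(X^{(t)})\bigr)^{1/t}.$$

**Definition 3.1.** An ordering has *order at least $\lambda$* if, for all block sizes and all $A$, every run that starts sufficiently close to $A$ converges with R-order at least $\lambda$. It has *order at most $\lambda$* if, for all block sizes and all real $A$, the R-order is at most $\lambda$ for Lebesgue almost every $X^{(0)}$ in some neighborhood of $A$ in $\mathbb R^{n\times n}$. It has *exact order $\lambda$* if both statements hold.

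For $u\ne v$ define the *delay*

$$d(u,v):=\begin{cases}0,&\beta(u)<\beta(v),\\ 1,&\beta(u)>\beta(v).\end{cases}$$

An error passed from $u$ to $v$ in sweep $t$ is treated there in sweep $t+d(u,v)$. The delay of a walk is the sum of the delays of its consecutive pairs. A cycle through $q\ge2$ distinct positions has delay between $1$ and $q-1$.

For $k<j<i$, let $e_{ijk}$ and $f_{ijk}$ be the respective delays of the cycles

$$(i,k),(i,k+1),\dots,(i,j),(i,k)\qquad\text{and}\qquad(i,k),(i-1,k),\dots,(j,k),(i,k).$$

For positive integers $e,f$, let $\theta(e,f)\in(1,2]$ be the solution of $\theta^{-e}+\theta^{-f}=1$. It is strictly decreasing in $e$ and in $f$. Put

$$\mu(\beta):=\min_{k<j<i}\theta(e_{ijk},f_{ijk}),\qquad \lambda_r:=\theta\bigl(\lfloor\tfrac{r-1}2\rfloor,\lceil\tfrac{r-1}2\rceil\bigr).$$

Convexity of $x\mapsto\lambda_r^{-x}$ gives $\lambda_r\ge4^{1/(r-1)}$, with equality for odd $r$. It also gives

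$$\lambda_r^{-E}+\lambda_r^{-F}\ge1\qquad\text{for all integers }E,F\text{ with }E+F\le r-1.\tag{4}$$

We call $\beta$ *flat* if the delay of a path depends only on its end points. Two paths with common end points are connected by flips across unit squares, so it suffices to test the two paths around each unit square in $\mathcal I$. For example, one obtains a flat ordering by taking the columns in any order and using one fixed order of the rows within all columns. The same holds with rows and columns interchanged.

Moving the first pivot $u$ to the end of the sweep raises each $d(u,v)$ by one and lowers each $d(v,u)$ by one. Cyclic shifts of $\beta$ therefore preserve flatness and all the numbers $e_{ijk}$, $f_{ijk}$.

### 3.2. Local convergence

Let $1<\lambda\le2$. Positive weights $(c_u)_{u\in\mathcal I}$ are *$\lambda$-admissible* for $\beta$ if

$$c_v\le\lambda^{-d(u,v)}c_u\qquad(u\to v),\tag{5}$$

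$$c_{ik}\le\lambda^{-d(ij,ik)}c_{ij}+\lambda^{-d(jk,ik)}c_{jk}\qquad(k<j<i).\tag{6}$$

The existence of such weights is invariant under cyclic shifts: when the first pivot $u$ is moved to the end, replace $c_u$ by $\lambda c_u$.

**Theorem 3.1.** *Let $A$ satisfy Assumption 2.1, let $c$ be $\lambda$-admissible for $\beta$, and put $\nu(X):=\max_{u\in\mathcal I}\|X_u\|^{1/c_u}$. There is a constant $C$ such that*

$$\nu(s(X))\le C\,\nu(X)^\lambda\tag{7}$$

*for all $X$ near $A$. Every run that starts sufficiently close to $A$ converges to a matrix satisfying Assumption 2.1, and the accumulated transformations converge. The ordering $\beta$ has order at least $\lambda$.*

**Proof.** We may assume $0<\varepsilon:=\nu(X)\le1$. At any moment of the sweep, let $\delta(v)=1$ if $v$ has already been the pivot, and $\delta(v)=0$ otherwise. Put $\omega_v:=\lambda^{\delta(v)}c_v$. For $w\ne v$ we have

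$$\delta(v)-d(w,v)\le\delta(w),$$

since $\delta(v)=1$ and $\delta(w)=0$ force $\beta(v)<\beta(w)$. Multiplying (5) by $\lambda^{\delta(v)}$ and (6) by $\lambda^{\delta(ik)}$ now shows that $\omega$ is a profile.

The bounds $X_v=O(\varepsilon^{\omega_v})$ hold at the start of the sweep. By Lemma 2.1 and $\lambda\le2$, they persist from each step to the next. At the end of the sweep $\omega_v=\lambda c_v$ for all $v$, which proves (7).

Lemma 2.1 also shows that every matrix occurring in the sweep differs from $X$ by $O(\operatorname{off}(X))=O(\nu(X)^{\min c})$. If $X^{(0)}$ is close enough to $A$, it follows inductively that $\nu$ is at least halved in each sweep and that the run stays in a prescribed neighborhood of $A$. The displacements and the norms of the blocks $p$ are summable, which gives both convergence statements. Finally, with $C\ge1$, (7) yields

$$\nu(X^{(t)})\le\bigl(C^{1/(\lambda-1)}\nu(X^{(0)})\bigr)^{\lambda^t}.\qquad\square$$

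For a tableau ordering all arrows have delay zero. Then $c\equiv1$ is $2$-admissible, and (7) expresses the quadratic convergence proved in [5].

For other orderings we try weights $c_u=\lambda^{-h(u)}$. Conditions (5) and (6) become

$$h(v)\ge h(u)+d(u,v)\quad(u\to v),\qquad\lambda^{-E}+\lambda^{-F}\ge1\quad(k<j<i),\tag{8}$$

where

$$E:=h(ij)+d(ij,ik)-h(ik),\qquad F:=h(jk)+d(jk,ik)-h(ik).$$

**Theorem 3.2.** *Under Assumption 2.1, every ordering has order at least $\lambda_r\ge4^{1/(r-1)}$.*

**Proof.** We construct $\lambda_r$-admissible weights. After a cyclic shift, $o$ is the last pivot, so $d(v,o)=0$ and $d(o,v)=1$ for $v\ne o$. Let $\ell(i,j):=r-i+j-1$ be the length of any path from $o$ to $ij$.

If $u$ lies in the last row or in the first column, let $h(u)$ be the delay of the unique path from $o$ to $u$. Otherwise put $h(u):=\ell(u)$. Then $h(o)=0$ and $1\le h(u)\le\ell(u)$ for $u\ne o$.

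The first condition in (8) holds with equality if $v$ is in the last row or first column. For other $v$ it follows from $h(v)=\ell(u)+1$. By (4), it remains to show that $E+F\le r-1$. There are four cases.

- If $i=r$ and $k=1$, then $E\le j-1$ and $F\le r-j$.
- If $i<r$ and $k>1$, then $E\le j-k+1$ and $F\le i-j+1$, while $i-k\le r-3$.
- If $i=r$ and $k>1$, then $E=e_{ijk}\le j-k$. Since $h(ik)\ge1$, we have $F\le\ell(j,k)=r-j+k-1$.
- If $i<r$ and $k=1$, then likewise $F=f_{ijk}\le i-j$ and $E\le\ell(i,j)=r-i+j-1$.

In each case $E+F\le r-1$, and Theorem 3.1 applies. □

Particular orderings admit better weights.

**Corollary 3.1.** *Let Assumption 2.1 hold. If all paths have delay at most $D$, then $\beta$ has order at least $2^{1/(D+1)}$. If $\beta$ is flat, it has order at least $\mu(\beta)$.*

**Proof.** Let $h(u)$ be the largest delay of a path from $o$ to $u$. This satisfies the first condition in (8). In the first case $E,F\le D+1$. In the flat case $E=e_{ijk}$ and $F=f_{ijk}$. □

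## 4. Upper bounds and exact orders

To bound the order from above, we must show that the slow error terms do not cancel. We do this for special starting matrices and then pass to almost every starting matrix. Orders of vanishing and plurisubharmonic functions are used in a related way in the study of superattracting fixed points [3].

### 4.1. From examples to almost every matrix

The complex matrices satisfying Assumption 2.1 form the complement of a proper algebraic subset of a complex vector space, and hence a connected set. By Section 3, each of them is the center of an open ball of starting matrices on which the run converges, depends holomorphically on its start, and satisfies $\operatorname{off}\le1$ after every step. The union $\Omega\subset\mathbb C^{n\times n}$ of these balls is open and connected.

**Lemma 4.1.** *Fix an entry of a block $u\in\mathcal I$. Let $\varphi_t(X)$ be its value just before the step $s_u$ of sweep $t$, in the run that starts at $X$. Suppose that $\lambda>1$, that $K\subset\Omega$ is compact, and that*

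$$\max_K|\varphi_t|\ge\exp(-C\lambda^t)\qquad(t\ge1).$$

*Then $\beta$ has order at most $\lambda$.*

**Proof.** The functions $G_t:=\lambda^{-t}\log|\varphi_t|$ are plurisubharmonic and non-positive on $\Omega$, and $\max_KG_t\ge-C$. On a connected open set, a sequence of subharmonic functions with a common upper bound either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$ [4, Theorem 4.1.9]. The first alternative is excluded for every subsequence of $(G_t)$, so $(G_t)$ is bounded in $L^1_{\rm loc}$. Hence

$$G:=\sum_{t\ge1}t^{-2}G_t$$

is locally integrable. It is plurisubharmonic because it is a decreasing limit of such functions.

The real points at which $G=-\infty$ form a null set. In one variable, this is the fact that polar subsets of the real line have length zero [8]. The general case follows on polydiscs by Fubini's theorem and induction on the number of variables.

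At every other real point, $-\log|\varphi_t(X)|\le|G(X)|\,t^2\lambda^t$. Since $\varphi_t(X)=O(\operatorname{off}(X^{(t)}))$, the R-order is at most $\lambda$. □

In both applications, $K$ is a family of matrices with a parameter $|\tau|\le\rho$, and for $\tau=0$ these matrices form a compact set satisfying Assumption 2.1. For small $\rho$, the set $K$ and its image under a fixed sequence of steps lie in $\Omega$. We may make two reductions when constructing it.

(R1) *We may restrict $\beta$ to a subset $J$ of the block indices and use scalar blocks.* Put the entries of the scalar matrix into the upper left entries of the blocks indexed by $J\times J$. Fill the rest of the main diagonal with large distinct constants, and put zeros elsewhere. Steps with pivot in $J\times J$ then act as scalar steps, and all other steps do nothing.

(R2) *We may shift $\beta$ cyclically.* After less than one sweep, a run of the shifted ordering becomes a run of $\beta$.

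### 4.2. The bound given by rows and columns

**Theorem 4.1.** *Under Assumption 2.1, every ordering $\beta$ has order at most $\mu(\beta)$.*

**Proof.** Choose $k<j<i$ with $\mu:=\mu(\beta)=\theta(e,f)$, where $e=e_{ijk}$ and $f=f_{ijk}$. By (R1) with $J=\{k,\dots,i\}$ and by (R2), we may assume that the blocks are scalar, that $k=1$ and $i=r$, and that $o$ is the first pivot. We shall let the first and last eigenvalues merge, which gives the same sign to all products that arrive at the corner.

Let $A(g)$ be upper bidiagonal with diagonal $(0,2,3,\dots,r-1,g)$ and superdiagonal $(-1,-2,\dots,-(r-1))$. For $2\le l\le r-1$ write

$$X_{rl}=-g\,x_l,\qquad X_{l1}=g\,l\,y_l,\qquad X_{r1}=g^2z,\qquad X_{rr}-X_{11}=g\,\eta.$$

The starting matrix has $x_l=y_l=z=\tau$ for all $l$ and agrees with $A(g)$ elsewhere. We compute in the ring $\mathcal R$ of formal power series in $\tau$ whose coefficients are holomorphic in $|g|<2$.

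At all times, $X-A(g)$ has entries in $g\tau\mathcal R$ and $X_{r1}\in g^2\tau\mathcal R$. To see this, suppose it holds before a step. Then $\eta\in1+\tau\mathcal R$, and the difference of diagonal entries in (1) is a unit for every pivot other than $o$. Hence $p\in g\tau\mathcal R$ for every pivot, including $o$, where $p=gz/\eta$. A step with pivot other than $o$ changes $X_{r1}$ at most by $p$ times an entry below the diagonal. The step $s_o$ replaces $X_{r1}$ by $-p^2X_{1r}$, which lies in $g^3\tau\mathcal R$ because $A(g)_{1r}=0$. This proves the assertion.

Modulo $g$, the formulas (2) now read

$$\begin{array}{llll}
\text{pivot }(r,l):& z\leftarrow z+x_ly_l,& x_{l+1}\leftarrow x_{l+1}+x_l,& x_l\leftarrow0,\\
\text{pivot }(l,1):& z\leftarrow z+x_ly_l,& y_{l-1}\leftarrow y_{l-1}+y_l,& y_l\leftarrow0,\\
\text{pivot }o:& x_2\leftarrow x_2+z/\eta,& y_{r-1}\leftarrow y_{r-1}+z/\eta,& z\leftarrow0.
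\end{array}\tag{9}$$

Here we used $p/g\equiv x_l/l$ in the first line and $p/g\equiv y_l$ in the second. Assignments to $x_r$ and $y_1$ are omitted. All other pivots leave $x,y,z$ unchanged modulo $g$.

Since $\eta$ has constant term one, each of the series $x_l,y_l,z$ in (9) is either zero or has a positive integer as its lowest coefficient. No cancellation can therefore occur, and the order of a sum in $\tau$ is the smaller of the two orders.

Let $m_t$ be the order of $z$ modulo $g$ at the start of sweep $t$. Thus $m_0=1$, and we put $m_t:=1$ for $t<0$. We claim that

$$m_t\le m_{t-e}+m_{t-f}\qquad(t\ge1).\tag{10}$$

Extend the schedule of pivots periodically to negative sweeps. Place one marker on $(r,2)$ at the corner step of sweep $t-e$, and a second on $(r-1,1)$ at the corner step of sweep $t-f$. Whenever the position of a marker is the pivot, move that marker by one place, the first to the right and the second upwards. A marker stops when it reaches the diagonal.

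From the start of the run onwards, and while it is below the diagonal, the first marker stands on a variable of order at most $m_{t-e}$. This holds when it is placed if $t-e\ge0$, it holds at the start of the run if $t-e<0$, and it is preserved by (9). The same is true of the second marker with $m_{t-f}$.

The paths from $o$ to $(r,j)$ and to $(j,1)$ have delays $e-1$ and $f-1$. Both markers therefore leave these positions during sweep $t-1$. Denote the positions of the markers by $(r,a)$ and $(b,1)$. Just after the corner step of sweep $t-1$ we have $a\le j\le b$, and at the end of that sweep $a>j>b$. Each step in between moves at most one marker. Hence some step of this sweep has pivot $(r,l)$ or $(l,1)$ while $a=b=l$. It adds to $z$ a term of order at most $m_{t-e}+m_{t-f}$, which proves (10).

Since $\mu^{-e}+\mu^{-f}=1$, induction gives $m_t\le C\mu^t$. Let $\varphi_t$ be the corner entry at the start of sweep $t$. Its coefficient of $g^2\tau^{m_t}$ is a positive integer. For $|g|=1$, the matrix $A(g)$ satisfies Assumption 2.1, and our formal series are the Taylor series in $\tau$ of the actual iterates. Let $K$ consist of the starting matrices with $|g|=1$ and $|\tau|\le\rho$. Cauchy's estimate, applied in $\tau$ and then in $g$, gives $\max_K|\varphi_t|\ge\rho^{m_t}$. Lemma 4.1 completes the proof. □

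**Corollary 4.1.** *Under Assumption 2.1, every flat ordering has exact order $\mu(\beta)$. In particular:*

(i) *The reverse of a tableau ordering has exact order $\lambda_r$. Thus Theorem 3.2 is sharp for every $r\ge3$.*

(ii) *The top-to-bottom orderings $21,31,\dots,r1,32,\dots$ (by columns) and $21,31,32,41,\dots$ (by rows) have exact order $\theta(1,r-2)$, the root greater than one of $\theta^{r-2}=\theta^{r-3}+1$.*

**Proof.** Combine Corollary 3.1 and Theorem 4.1. In (i) all arrows have delay one, so $\beta$ is flat, $e_{ijk}=j-k$ and $f_{ijk}=i-j$. By (4), the minimum of $\theta(j-k,i-j)$ is $\lambda_r$. In (ii) horizontal arrows have delay zero and vertical arrows have delay one. Thus $\beta$ is flat, $e_{ijk}=1$ and $f_{ijk}=i-j$. □

### 4.3. The orderings of order two

An ordering that is not flat can be slow even when $\mu(\beta)=2$. Four indices suffice to see this. Let $\psi=1.7548\ldots$ be the real root of $\psi(\psi-1)^2=1$.

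**Lemma 4.2.** *Suppose that there are four indices, renumbered increasingly as $1,2,3,4$, such that a cyclic shift of $\beta$ treats $41,42,32,31,21$ in this order and treats $43$ after $42$. Then $\beta$ has order at most $\psi$. The same holds for the mirror image of this configuration under $(i,j)\mapsto(5-j,5-i)$.*

**Proof.** By (R1) and (R2) we work with scalar $(4\times4)$-matrices and first pivot $41$. Transposition about the antidiagonal turns each step into the mirrored step, with $p$ replaced by $-p$. It is therefore enough to treat the first configuration.

Let $A$ be upper bidiagonal with diagonal $(1,2,3,4)$ and superdiagonal $(1,1,1)$. Start from $A$ with the entries $X_{32}=\tau^3$, $X_{42}=\tau^4$, $X_{41}=\tau^5$ inserted. All iterates are $A+O(\tau)$. For integers $a<b<q<2a$, consider the following exponents within a sweep.

| $v$ | $41$ | $42$ | $32$ | $31$ | $21$ | $43$ |
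|---|---|---|---|---|---|---|
| $\omega_v$ before $s_v$ | $q$ | $b$ | $a$ | $q$ | $q$ | $b$ |
| $\omega_v$ after $s_v$ | $b+q$ | $a+b$ | $q$ | $b+q$ | $b+q$ | $a+b$ |

Let $\xi_v$ be the coefficient of $\tau^{\omega_v}$ in $X_v$. We claim that each sweep starts with $X_v=O(\tau^{\omega_v})$ for all $v$, and with $\xi_v\ne0$ exactly for $v=32,42,41$. This holds initially with $(a,b,q)=(3,4,5)$.

Each exponent in the second row is less than twice the one above it, so $s_v$ sets $\xi_v$ to zero. Inspection of (2) shows that every term added to an entry $X_v$ is $O(\tau^{\omega_v})$. Only the following terms affect the coefficients, with right-hand sides evaluated just before the step.

1. The step $s_{41}$ sets $\xi_{31}=-\xi_{41}/3$. It leaves $\xi_{21}=0$, because $A_{24}=0$.
2. The step $s_{42}$ sets $\xi_{43}=\xi_{42}/2$. It leaves $\xi_{41}=0$, because $\xi_{21}$ is still zero.
3. The earlier of $s_{43}$ and $s_{32}$ sets $\xi_{42}=\pm\xi_{43}\xi_{32}$.
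4. The earlier of $s_{43}$ and $s_{31}$ sets $\xi_{41}$ to $\xi_{43}\xi_{31}$ or to $-\xi_{43}\xi_{31}/2$, respectively.
5. The step $s_{31}$ sets $\xi_{32}=\xi_{31}/2$ and $\xi_{21}=-\xi_{31}/2$. The latter coefficient is then removed by $s_{21}$.

The claim therefore holds for the next sweep after the substitution

$$(a,b,q)\mapsto(q,\ a+b,\ b+q),\tag{11}$$

which preserves $a<b<q<2a$. The vector $-(\log|\xi_{32}|,\log|\xi_{42}|,\log|\xi_{41}|)$ also obeys (11), up to bounded additive terms. The matrix of (11) is non-negative and has the positive eigenvector $(1/\psi,\psi-1,1)$ with eigenvalue $\psi$. Both vectors are thus $O(\psi^t)$ at the start of sweep $t$.

For the corner entry $\varphi_t$, Cauchy's estimate now gives

$$\max_{|\tau|\le\rho}|\varphi_t|\ge|\xi_{41}|\,\rho^{\,q}\ge\exp(-C\psi^t),$$

and Lemma 4.1 applies. □

**Theorem 4.2.** *Let Assumption 2.1 hold, and consider the following condition on $\beta$.*

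(T) *There are integers $h(u)$ such that the numbers $T(u):=\beta(u)+Nh(u)$ increase along every arrow, and any two of them in a common row or column differ by less than $N$.*

*If (T) holds, then $\beta$ has exact order $2$. If (T) fails, then $\beta$ has order at most $\psi$. For $r=4$, the ordering $41,42,32,31,43,21$ has exact order $\psi$.*

**Proof.** We first show that (T) holds if and only if $\beta$ is flat and $\mu(\beta)=2$. For $u\ne v$, the inequalities $0<T(v)-T(u)<N$ are equivalent to $h(v)-h(u)=d(u,v)$. Thus (T) asks for this identity whenever $u\preceq v$ are distinct positions in a common row or column.

If (T) holds, the delay of every path is a difference of values of $h$, so $\beta$ is flat. Moreover, each $e_{ijk}$ and $f_{ijk}$ has the form $d(u,v)+d(v,u)=1$. Conversely, let $\beta$ be flat with all $e_{ijk}=f_{ijk}=1$, and let $h$ be the delay from $o$. For $u,v$ as above we have $h(v)-h(u)+d(v,u)=1$, which is the required identity.

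The first assertion now follows from Corollary 4.1. Suppose that (T) fails. If $\mu(\beta)<2$, then $\mu(\beta)\le\theta(1,2)=1.618\ldots<\psi$, and Theorem 4.1 applies.

Otherwise $\mu(\beta)=2$, and the two paths around some unit square have different delays. Renumber the columns of this square as $1,2$ and its rows as $3,4$, and shift $\beta$ so that $41$ comes first. Then $d(42,32)\ne d(31,32)$, so $32$ is treated between $42$ and $31$. Since all row and column cycles have delay one, $42$ precedes $43$ and $31$ precedes $21$. This is one of the two configurations of Lemma 4.2.

For the stated ordering with $r=4$, Lemma 4.2 gives the upper bound. The lower bound follows from Theorem 3.1, because the weights

$$c_{41}=c_{31}=c_{21}=1,\qquad c_{42}=c_{43}=\psi-1,\qquad c_{32}=1/\psi=(\psi-1)^2$$

satisfy (5) and (6) with $\lambda=\psi$. □

**Remark 4.1.** The tableau orderings are those that satisfy (T) with $h\equiv0$. Condition (T) also holds for their cyclic shifts, which for $r=3$ are all six orderings. It holds for further orderings as well, such as $41,32,42,31,43,21$, with $h(32)=1$ and $h=0$ elsewhere. This is consistent with the remark in [5] that other orderings generically lose quadratic convergence. That remark concerns the error after a single sweep, whereas Theorem 4.2 concerns the R-order.

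## 5. Orthogonal sweeps and exact annihilation

The orthogonal algorithm of [5] replaces $L$ by the orthogonal factor in $L=RQ$. The matrix $R$ is upper block triangular and differs from the identity only in the blocks

$$R_{jj}=(I+p^\top p)^{-1/2},\qquad R_{ji}=p^\top(I+pp^\top)^{-1/2},\qquad R_{ii}=(I+pp^\top)^{1/2}.$$

In either algorithm, one may also take for $p$ the small solution of the Riccati equation

$$X_{ii}\,p-p\,X_{jj}+pX_{ji}\,p=X_{ij},\tag{12}$$

which annihilates the pivot exactly. For scalar blocks and orthogonal transformations, this is the non-symmetric Jacobi method (cf. [6,10]) with the annihilating rotation closest to the identity.

**Theorem 5.1.** *Under Assumption 2.1, the theorems and corollaries of Sections 3 and 4 remain true for real matrices if $L$ is replaced by $Q$, if (1) is replaced by (12), or both. Those of Section 3 also hold for complex matrices and unitary transformations, with $p^*$ in place of $p^\top$.*

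**Proof.** Consider first the use of (12). By the implicit function theorem, $p$ is analytic in $X$ and is $O(\|X_{ij}\|)$. The formulas (2) hold with $X'_{ij}=0$, so Lemma 2.1 is unchanged.

For scalar blocks, let $p_0$ be the solution of (1). Then $p+\kappa p^2=p_0$, where $\kappa=X_{ji}/(X_{ii}-X_{jj})$. In Lemma 4.2, the leading term of $p$ is therefore that of $p_0$. In Theorem 4.1 we have $\kappa\in\mathcal R$ for every pivot, including $o$, because $X_{1r}\in g\mathcal R$. Hence $p\equiv p_0$ modulo $g^2$, and (9) is unchanged.

Next, an orthogonal step is the unipotent step $X\mapsto X'$ followed by $X''=R^{-1}X'R$. Since $R$ is upper block triangular and equals $I+O(\|p\|)$, we have

$$X''-X'=O(\|p\|),\qquad X''_v-X'_v=O\Bigl(\|p\|\max_{w\preceq v}\|X'_w\|\Bigr)\quad(v\in\mathcal I).\tag{13}$$

In Lemma 2.1, the last expression is $O(\varepsilon^{\omega_u+\omega_v})$. The lemma and all of Section 3 therefore remain valid. This argument covers the unitary version. It also covers the holomorphic extension of the real algorithm in which $p^\top$ is retained, and we use that extension to define $\Omega$. Lemma 4.1, the reductions (R1) and (R2), and the mirror symmetry then hold as before.

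In the proof of Theorem 4.1, $R-I$ has entries in $g\tau\mathcal R$. The additional similarity changes all entries by elements of $g\tau\mathcal R$, those below the diagonal by elements of $g^2\tau\mathcal R$, and the corner entry by an element of $g^3\tau\mathcal R$. Thus $\eta$ stays in $1+\tau\mathcal R$, and (9) is unchanged.

In the proof of Lemma 4.2, the tabulated exponents are non-increasing along arrows after every step. By (13), the additional terms in position $v$ have order greater than $\omega_v$, so they do not affect $\xi_v$. □

## 6. Computational consequences

The arithmetic cost of a sweep does not depend on the ordering. Asymptotically, an ordering of exact order $\lambda$ needs $\log2/\log\lambda$ sweeps to double the number of correct digits. By Theorem 3.2, this number never exceeds $(r-1)/2$. Corollary 4.1 gives the following exact orders, rounded to three decimals.

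| Ordering | $r=3$ | $r=4$ | $r=5$ | $r=11$ | $r=101$ |
|---|---|---|---|---|---|
| Tableau | 2 | 2 | 2 | 2 | 2 |
| Top-to-bottom | 2 | 1.618 | 1.466 | 1.213 | 1.035 |
| Reversed tableau | 2 | 1.618 | 1.414 | 1.149 | 1.014 |

For large $r$, the last two rows behave like $1+(\log r)/r$ and $1+(\log4)/r$. Orders this close to one are hard to distinguish from linear convergence in fixed precision, which may account for the behavior reported in [6]. In exact arithmetic, near a triangular matrix with distinct eigenvalues, Theorem 5.1 shows that the convergence is R-superlinear for every cyclic ordering.

A random ordering is not much better than the worst one. Take $k=1$, $j=\lceil r/2\rceil$ and $i=r$. For a uniformly distributed $\beta$, arrows with disjoint end points have independent delays of mean $1/2$. With probability tending to one as $r\to\infty$, both $e_{ijk}$ and $f_{ijk}$ therefore exceed $r/10$. The order is then at least $2^{2/(r-1)}$ and at most $2^{10/r}$.

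For a given schedule, such as one designed for a parallel machine, the upper bound $\mu(\beta)$ and condition (T) are obtained by counting delays. For fixed $\lambda$, conditions (5) and (6) form a linear feasibility problem, and any positive solution certifies order at least $\lambda$. The best bound of this kind is the exact order for all flat orderings and for the non-flat example in Theorem 4.2. We have not proved that it is the exact order for every ordering.
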